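# The Price of Proper Learning in Non-stationary Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic loss is 1-mixable, but it is only $e^{-D}$-exp-concave on a ball of radius $D$. As a result, the known $T^{1/3}P_T^{2/3}$ dynamic regret bounds for this loss either use improper predictions or hide a factor exponential in $D$. We ask what a proper learner must pay to follow a comparator of path length $P_T$, and we determine the minimax rate for every dimension, radius, horizon and path length, up to logarithmic factors. In one dimension, a proper learner achieves $\mathcal O(T^{1/3}(D+P_T)^{2/3})$ with a universal constant, so properness is free once $P_T\ge D$. In dimension $d\ge2$ and for large $D$, the optimal rate is $d^{1/4}\sqrt{T(D+P_T)}$, up to a factor $(\ln d)^{1/4}$. The fast rate returns only at exponentially long horizons, with a coefficient of order $e^{D/3}$. For $P_T=0$, our results also close the polynomial gaps in $D$ in the static bounds of Hazan, Koren and Levy (2014).

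## 1 Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a convex set $\mathcal W\subset\mathbb R^d$ and then observes a convex loss $f_t$. In a changing environment, its performance is measured by the dynamic regret (Zinkevich, 2003). Guarantees are stated in terms of the path length of the comparators $u_1,\dots,u_T\in\mathcal W$:

$$
\text{D-Reg}_T=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(u_t),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|_2 .
$$

For convex Lipschitz losses on a ball of radius $D$, the optimal rate is $\sqrt{DT(D+P_T)}$ (Zhang et al., 2018). Curvature improves this to $T^{1/3}P_T^{2/3}$ (Baby and Wang, 2021; 2022; Baby et al., 2023). Zhang, Zhao and Sugiyama (2025) derived the fast rate from mixability, with a linear dependence on $d$. For exp-concave losses, that dependence has since been reduced to $d^{2/3}$ (Wang et al., 2026a; 2026b) and then to the optimal $d^{1/3}$ (Li et al., 2026).

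Zhang et al. (2025) cover logistic regression twice. Their Corollary 3 uses mixability and is improper. Their Theorem 3 uses exp-concavity and is proper. Both bounds read $\tilde{\mathcal O}(d+dT^{1/3}P_T^{2/3})$, but the hidden constant is polynomial in $D$ in the first and exponential in $D$ in the second.

For static regret, a proper learner cannot have both logarithmic regret and a polynomial constant (Hazan et al., 2014). That result concerns the one-time cost of locating a fixed comparator. It does not say whether the cost recurs as the comparator drifts. We therefore ask: *what does properness cost per unit of path length?*

**Table 1.** Dynamic regret for logistic regression. Lower bounds are for large $D$, and every rate is capped at $T$.

| Dimension | Source | Bound | Proper |
|---|---|---|---|
| any | Zhang et al. (2025) | $\mathrm{poly}(D)\cdot\tilde{\mathcal O}(d+dT^{1/3}P_T^{2/3})$ | No |
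| any | Li et al. (2026) | $e^{\mathcal O(D)}\cdot\tilde{\mathcal O}(d+d^{1/3}T^{1/3}P_T^{2/3})$ | Yes |
| any | Zhang et al. (2018) | $\mathcal O(\sqrt{DT(D+P_T)})$ | Yes |
| $d=1$ | Hazan et al. (2014), static | $\mathcal O(D^3T^{1/3})$ and $\Omega(D^{2/3}T^{1/3})$ | Yes |
| $d=1$ | **Theorems 1 and 3** | $\Theta(T^{1/3}(D+P_T)^{2/3})$ | Yes |
| $d\ge2$ | Hazan et al. (2014), static | $\mathcal O(D\sqrt T)$ and $\Omega(\sqrt{DT})$ | Yes |
| $d\ge2$ | **Theorem 2** | $\mathcal O((d\ln d)^{1/4}\sqrt{T(D+P_T)})$ | Yes |
| $d\ge2$ | **Theorem 3** | $\Omega(d^{1/4}\sqrt{T(D+P_T)})$ | Yes |

**Our Results.** The answer changes between dimensions one and two. Section 3 gives proper learners that need no knowledge of $P_T$ and whose path-length terms do not depend on $D$. In one dimension the fast rate survives with a universal constant. In higher dimensions we replace the factor $\sqrt D$ of the convex rate by $(d\ln d)^{1/4}$.

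Section 4 gives lower bounds. For large $D$ they match the first rate up to a constant and the second up to $(\ln d)^{1/4}$. We then characterize the minimax regret for all parameter values. Section 5 extends the method to all nonnegative convex Lipschitz losses.

## 2 Preliminaries

### 2.1 Problem Setup

All vector norms are Euclidean. Let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le D\}$ with $D\ge1$. We absorb the label into the feature and write

$$
f_x(w)=\ln(1+e^{-x^\top w}),\qquad \|x\|\le1,\qquad f_t=f_{x_t}.
$$

On $\mathcal W$ these losses are convex, 1-Lipschitz and $e^{-D}$-exp-concave, with values in $[0,2D]$. Always playing $0$ incurs total loss $T\ln2$. We write $\sigma(z)=1/(1+e^{-z})$.

A *proper* learner chooses $w_t\in\mathcal W$ before seeing $x_t$. This is the meaning used by Hazan et al. (2014) and in the OCO part of Zhang et al. (2025). An improper learner sees the unlabeled feature first and may output any score.

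Let $\mathcal V(d,D,T,P)$ be the minimax expected dynamic regret of proper, possibly randomized, learners against comparators with $P_T\le P$. The symbols $c$, $C$, $T_0$ and the constants in $\mathcal O(\cdot)$ below are universal.

### 2.2 Mixability and Proper Prediction

For a distribution $Q$ over parameters, the mix loss is $-\frac1\eta\ln\mathbb E_{u\sim Q}[e^{-\eta f(u)}]$. Mixability (Vovk, 2001) provides a score whose loss is at most the mix loss with $\eta=1$. That score is not linear in the feature, which is why it escapes the lower bounds for proper learners (Foster et al., 2018).

If $Q\propto e^{-\eta V}$, the mix loss is the increase of the soft minimum $-\frac1\eta\ln\int e^{-\eta V}$ when $f$ is added to $V$. We keep this structure but use a different soft minimum. We then bound the amount by which a single parameter vector must exceed its increments.

## 3 Proposed Method for Proper Prediction

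### 3.1 Generic Framework

Fix $\lambda>0$ and a centered random vector $\xi$ with density $\rho$ and $\|\xi\|\le\lambda$. For a convex Lipschitz function $V$ on $\mathcal W$, define a potential and its *perturbed mix loss*:

$$
\Psi(V)=\mathbb E\Big[\min_{u\in\mathcal W}\{V(u)-\xi^\top u\}\Big],\qquad m(V,f)=\Psi(V+f)-\Psi(V).
$$

Let $U(s)$ be a measurable choice of minimizer of $V(u)-s^\top u$ over $\mathcal W$.

> **Algorithm 1: Proper Prediction with a Work Function**
>
> **Input:** $\lambda$, the law of $\xi$, a starting point $w_0\in\mathcal W$, and $\alpha\in(0,1]$.
>
> Initialize $V_1(u)=\lambda\|u-w_0\|$. For $t=1,\dots,T$:
>
> 1. Play $w_t\in\arg\min_{w\in\mathcal W}\max_{\|x\|\le1}\{\alpha f_x(w)-m(V_t,f_x)\}$.
> 2. Observe $f_t$.
> 3. Update $V_{t+1}(u)=\min_{v\in\mathcal W}\{V_t(v)+f_t(v)+\lambda\|u-v\|\}$.

Step 3 plays the role of the fixed-share update. It also keeps $V_t$ convex and Lipschitz. Aggregating $\mathcal O(\log T)$ copies with different values of $\lambda$ gives the following guarantees.

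**Theorem 1.** *Let $d=1$. A deterministic proper learner that does not know $P_T$ ensures, for every comparator sequence,*

$$
\text{D-Reg}_T\le C\,T^{1/3}(D+P_T)^{2/3}.
$$

**Theorem 2.** *Let $d\ge2$. A deterministic proper learner that does not know $P_T$ ensures, for every comparator sequence,*

$$
\text{D-Reg}_T\le C\,(d\ln d)^{1/4}\sqrt{T(D+P_T)}.
$$

### 3.2 Analysis of Algorithm 1

We outline the argument here. Complete proofs are in Appendix A. With $m_t=m(V_t,f_t)$,

$$
\text{D-Reg}_T=\underbrace{\sum_t\big(\alpha f_t(w_t)-m_t\big)}_{\text{(A) proper gap}}+\underbrace{\sum_t\big(m_t-f_t(u_t)\big)}_{\text{(B) tracking regret}}+\underbrace{(1-\alpha)\sum_t f_t(w_t)}_{\text{(C) slack}} .
$$

**① Bounding the tracking regret.** Step 3 leaves $\Psi$ unchanged, so term (B) telescopes. Write $A=\|u_1-w_0\|+P_T$.

**Lemma 1.** *For any compact convex $\mathcal W$ and convex Lipschitz losses, $\sum_t m_t\le\sum_t f_t(u_t)+\lambda A$.*

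**② Bounding the proper gap when $d=1$.** A misclassified example can have slope close to $1$ and almost no curvature. On the line, however, all misclassified examples pull toward the origin. They must be balanced by correctly classified examples, whose curvature is at least their squared slope. This is enough for a second-order gap.

**Lemma 2.** *Let $d=1$ and $\lambda\ge2$. Let $\xi$ be symmetric with $\Pr(\xi>v)=\frac12(1-v/\lambda)^3$ for $v\in[0,\lambda]$. For every $V$ there is $w\in\mathcal W$ such that*

$$
f_x(w)\le m(V,f_x)+344/\lambda^2\qquad\text{for all }|x|\le1.
$$

With $\alpha=1$, Lemmas 1 and 2 give

$$
\text{D-Reg}_T\le\lambda A+344\,T/\lambda^2. \tag{1}
$$

**③ Bounding the proper gap when $d\ge2$.** Misclassified examples can now cancel one another sideways, so we use nonnegativity instead of curvature. Let $\mathcal F$ consist of all functions $u\mapsto\ell(x^\top u)$ with $\|x\|\le1$ and $\ell$ nonnegative, convex, nonincreasing and 1-Lipschitz. Put

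$$
K_d=2\sqrt{d\ln(2d+2)}.
$$

**Lemma 3.** *Let $d\ge2$ and $\lambda>K_d$, and let $\xi$ be uniform on the ball of radius $\lambda$. For every compact convex $\mathcal W$ and every $V$, there is $w\in\mathcal W$ such that*

$$
(1-K_d/\lambda)\,f(w)\le m(V,f)\qquad\text{for all }f\in\mathcal F.
$$

Each loss effectively shifts $\xi$ by a vector of length at most one. Guarding against all shifts at once would lose a fraction of order $d/\lambda$ of the ball. By Helly's theorem, it suffices to guard against $d+1$ shifts at a time, which loses only $K_d/\lambda$.

Take $w_0=0$, $\lambda\ge2K_d$ and $\alpha=1-K_d/\lambda$. Term (A) is nonpositive. Lemma 1 with $u_t\equiv0$ then shows that the learner's total loss is at most $T\ln2/\alpha\le2T$. This bounds term (C), and

$$
\text{D-Reg}_T\le\lambda A+2K_dT/\lambda. \tag{2}
$$

**Combining the results.** If $\lambda$ is below the threshold required for (1) or (2), we let the learner play $0$, and the same bound holds trivially. Tuning $\lambda$ gives the rates in Theorems 1 and 2. The usual exp-concave aggregation over $\lambda$ would add $e^D$ to the regret. Appendix A.5 avoids this by using the same two properties of the loss at the meta level.

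**Remark 1 (Technical Discussion).** The work function $V_t$ comes from competitive analysis. For uniform $\xi$, the point $\mathbb E[U(\xi)]$ is the functional Steiner point of Sellke (2020), and Lemma 1 is essentially his service-cost bound. One can charge the one-round delay to the movement of that point, in the manner of Blum and Burch (2000). This leads to a bound like (2) with $d$ or $\sqrt{d\log T}$ in place of $K_d$. The Helly step gives a near-$\sqrt d$ factor with no dependence on the horizon. Bounds of type (2) cannot give the fast rate of Theorem 1, which rests on Lemma 2. Step 1 follows the relaxation recipe of Rakhlin et al. (2012). Our one-dimensional meta-learner uses approximate mixability in the sense of van Erven et al. (2015).

### 3.3 A Randomized Implementation

Step 1 may be expensive in high dimensions. At the cost of logarithmic factors, it can be replaced by a perturbed leader (Kalai and Vempala, 2005). Draw a fresh $\xi_t$, set $v_0=0$, and play the last point $v_t$ of a solution of the convex program

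$$
\min_{v_1,\dots,v_t\in\mathcal W}\ \sum_{s<t}f_s(v_s)+\lambda\sum_{s\le t}\|v_s-v_{s-1}\|-\xi_t^\top v_t. \tag{3}
$$

**Proposition 1.** *Let $T\ge2$, $b=\sqrt{2\ln(DT)}$, $K'=2b(\sqrt d+b)$ and $\lambda\ge2K'$. Let $\xi_t$ be $\mathcal N(0,\tau^2I)$ conditioned on $\|\xi_t\|\le\lambda$, where $\tau=\lambda/(\sqrt d+b)$. For every fixed loss sequence, rule (3) ensures*

$$
\mathbb E[\text{D-Reg}_T]\le\lambda(D+P_T)+2K'T/\lambda+12.
$$

## 4 Lower Bounds and the Minimax Rate

### 4.1 Large Radius

**Theorem 3.** *Let $T\ge T_0$ and $D\ge8\ln T$. For every $P\ge0$,*

$$
\mathcal V(1,D,T,P)\ge c\min\big\{T,\ T^{1/3}(D+P)^{2/3}\big\},
$$

*and for $d\ge2$,*

$$
\mathcal V(d,D,T,P)\ge c\min\Big\{T,\ \sqrt{\min\{\sqrt d,\,D/\ln T\}\cdot T(D+P)}\Big\}.
$$

For $d\ge2$, the hard instance mixes two kinds of examples. *Probes* are misclassified by a large margin $\gamma$ and carry a random sign in one of $k$ spare coordinates. *Anchors* are short, correctly classified examples that cancel the mean pull of the probes.

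Anchors can support only a fraction of order $1/\gamma$ of probes. In return, a probe's loss stays almost linear while each spare coordinate moves by order $\gamma$. Taking $\gamma\asymp D/\sqrt k$ produces the factor $k^{1/4}$.

### 4.2 Arbitrary Radius

For smaller $D$, exp-concavity eventually helps. Define

$$
\mathcal R=\begin{cases}
\min\big\{T,\ \ T^{1/3}(D+P)^{2/3},\ \ e^D+T^{1/3}P^{2/3}\big\}, & d=1,\\[6pt]
\min\Big\{T,\ \ \sqrt{\min\{\sqrt d,D\}\,T(D+P)},\ \ de^D+(de^D)^{1/3}T^{1/3}P^{2/3}\Big\}, & d\ge2 .
\end{cases}
$$

**Theorem 4.** *For all $d\ge1$, $D\ge1$, $P\ge0$ and $T\ge T_0$,*

$$
\frac{c\,\mathcal R}{\min\{D,\ln T\}^2}\ \le\ \mathcal V(d,D,T,P)\ \le\ C\,\mathcal R\ln T .
$$

In one dimension, the exponential factor never multiplies the path length. The lower bound $c\min\{T,T^{1/3}P^{2/3}\}$ uses a constant feature with random labels, so it also holds for improper learners. By Theorem 1, properness therefore costs at most a constant factor whenever $P\ge D$.

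In any fixed dimension $d\ge2$, the cost recurs. For $P\ge D$ the regret is $\sqrt{TP}$ until $T/P$ reaches about $e^{2D}$. After that it is $e^{D/3}T^{1/3}P^{2/3}$, up to the factors in Theorem 4.

### 4.3 More Comparison with Related Work

- **Static regret.** Hazan et al. (2014), answering McMahan and Streeter (2012), identified the exponents $T^{1/3}$ and $T^{1/2}$. Our bounds show that their *lower* bounds have the correct dependence on $D$. For fixed $d\ge2$, the standard small-loss bound for exponential weights already gives $\mathcal O(\sqrt{dDT\log(DT)})$. Theorem 2 removes its logarithm in $T$ and reduces $d^{1/2}$ to nearly $d^{1/4}$.
- **Hard instances.** Balancing rare misclassified examples by frequent short ones is the idea of Hazan et al. (2014), and Lemma 8 below is a version of their one-dimensional construction. The many-coordinate construction and its choice of margin are what give $d^{1/4}$ and $e^{D/3}$.
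- **Dynamic regret.** The last branch of $\mathcal R$ for $d\ge2$ is the exp-concave rate of Li et al. (2026). We rederive that upper bound only to make its dependence on $D$ explicit. Xie et al. (2026) study efficient dynamic logistic regression without exponential constants, using improper prediction.

**Limitations.** A factor $(\ln d)^{1/4}$ separates Theorems 2 and 3 even when $D\ge8\sqrt d\ln T$. Theorem 4 is tight only up to logarithms. We do not claim an efficient implementation of the deterministic learner, and the program (3) grows with $t$.

## 5 Extension to General OCO

Lemma 3 does not depend on the exact form of the logistic loss. It yields a bound that involves no smoothness, diameter or horizon.

**Corollary 1.** *Let $d\ge2$, let $\mathcal W$ be compact and convex, and let $\epsilon\in(0,1]$. Suppose the losses are nonnegative and convex, with subgradients of norm at most $1$. A proper learner that observes only $f_t(w_t)$ and $g_t\in\partial f_t(w_t)$ ensures*

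$$
\sum_t f_t(w_t)\le(1+\epsilon)\sum_t f_t(u_t)+\frac{4K_d}{\epsilon}\big(\|u_1-w_0\|+P_T\big).
$$

*Proof.* Take $\lambda=K_d(1+\epsilon)/\epsilon$ and play the point given by Lemma 3. Update $V_t$ with the surrogate

$$
\tilde f_t(u)=\big(f_t(w_t)+g_t^\top(u-w_t)\big)_+ .
$$

It belongs to $\mathcal F$, lies below $f_t$, and equals $f_t$ at $w_t$. Since $1-K_d/\lambda=1/(1+\epsilon)$, Lemmas 1 and 3 give the claim. ∎

## 6 Conclusion

We determined what a proper learner pays for drift in logistic regression. On the line, it pays a one-time cost and then tracks at the improper rate. From dimension two on, it loses the fast rate until the horizon is exponentially long, although for $d\ll D^2$ it still improves on the general convex rate. Removing the factor $(\ln d)^{1/4}$ and finding an update whose cost does not grow with time are natural next steps.

---

## A Omitted Proofs for Section 3

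### A.1 Useful Lemmas

**Lemma 4.** *If $f(u)=\ell(x^\top u)$ belongs to $\mathcal F$, then $m(V,f)\ge\mathbb E[f(U(\xi+x))]$.*

*Proof.* Fix $s$. Let $v=U(s+x)$ and $\Phi=\min_u\{V(u)-s^\top u\}$. It suffices to show that $V(u)+f(u)-s^\top u\ge\Phi+f(v)$ for every $u\in\mathcal W$.

If $x^\top u\le x^\top v$, then $f(u)\ge f(v)$ and the inequality is immediate. Otherwise $f(u)\ge f(v)-x^\top(u-v)$, and the optimality of $v$ gives

$$
V(u)+f(u)-s^\top u\ge V(u)-(s+x)^\top u+x^\top v+f(v)\ge V(v)-s^\top v+f(v)\ge\Phi+f(v).\qquad∎
$$

For the next lemma, let $d=1$ and let $x\in[-1,1]$ be random. Let $w^*$ minimize $F=\mathbb E f_x$ on $[-D,D]$. With $y_\pm=\max\{\pm y,0\}$, define

$$
g_\pm(z)=\mathbb E[(f_x'(z))_\pm],\qquad \mu=\min\{g_+,g_-\},\qquad B(z)=\Big|\int_{w^*}^z\mu\Big|,\qquad \Delta(z)=F(z)-F(w^*).
$$

**Lemma 5.** *For every $z\in[-D,D]$:*

1. $B(z)\le\ln2$;
2. $|F'(z)|\ge\mu(z)B(z)$ *and* $\Delta(z)\ge B(z)^2/2$;
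3. $\mathbb E|f_x(z)-f_x(w^*)|\le\Delta(z)+2B(z)$.

*Proof.* We have $f_x'(z)=-x\sigma(-xz)$ and $f_x''(z)=x^2\sigma(xz)\sigma(-xz)$. Thus $g_-$ collects the examples with $x>0$, and $g_+$ those with $x<0$. Integrating the derivatives gives

$$
\int_0^\infty g_-+\int_{-\infty}^0g_+=\Pr(x\ne0)\ln2,
$$

which proves the first claim.

If $xz\ge0$, then $f_x''(z)\ge f_x'(z)^2$. By Jensen's inequality, $F''\ge g_-^2$ on $[0,\infty)$ and $F''\ge g_+^2$ on $(-\infty,0]$. Hence $F''\ge\mu^2$ everywhere.

Let $z>w^*$. On $[w^*,z]$ we have $F'=g_+-g_-\ge0$. So $\mu=g_-$ there, and $g_-$ is nonincreasing by convexity. It follows that

$$
F'(z)\ge\int_{w^*}^z\mu^2\ge\mu(z)B(z).
$$

Integrating once more gives $\Delta\ge B^2/2$. The case $z<w^*$ is symmetric.

The third claim follows by integrating $\mathbb E|f_x'|=g_++g_-=|F'|+2\mu$ between $w^*$ and $z$. ∎

### A.2 Proof of Lemma 1

For $\|s\|\le\lambda$ and $v\in\mathcal W$, we have $\min_{u\in\mathcal W}\{\lambda\|u-v\|-s^\top u\}=-s^\top v$. Hence $\Psi(V_{t+1})=\Psi(V_t+f_t)$, and $\Psi(V_1)=-\mathbb E[\xi]^\top w_0=0$. Therefore

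$$
\sum_t m_t=\Psi(V_{T+1})\le V_{T+1}(u_T)\le\sum_t f_t(u_t)+\lambda A.
$$

The first inequality uses $\mathbb E\xi=0$. The second follows by choosing $v=u_t$ in each update. ∎

### A.3 Proof of Lemma 2

The function $f_x(w)-m(V,f_x)$ is continuous in $(x,w)$ and convex in $w$. By the minimax theorem, it suffices to prove

$$
\mathbb E_x[f_x(w^*)-m(V,f_x)]\le344/\lambda^2
$$

for every law of $x$, with $w^*$ as in Lemma 5.

Let $S(v)=\Pr(\xi>v)$ and $\Gamma(v)=\mathbb E(\xi-v)_+$, so that $\Gamma'=-S$. By convexity of $V$,

$$
\min_u\{V(u)-su\}=V(w^*)-sw^*-\int_{w^*}^D(s-V')_+-\int_{-D}^{w^*}(V'-s)_+ .
$$

Apply this to $V$ and to $V+f_x$, and average over the symmetric variable $\xi$. We obtain

$$
f_x(w^*)-m(V,f_x)=\int_{w^*}^D\big[\Gamma(V'+f_x')-\Gamma(V')\big]+\int_{-D}^{w^*}\big[\Gamma(-V'-f_x')-\Gamma(-V')\big].
$$

We bound the expectation of the first integral. The second is symmetric.

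For $|y|\le1$, monotonicity of $S$ gives $\Gamma(v+y)-\Gamma(v)\le-y_+S(v+1)+y_-S(v-1)$. At a point $z>w^*$, with $v=V'(z)$, the expected integrand is therefore at most

$$
-F'(z)\,S(v+1)+\mu(z)\big[S(v-1)-S(v+1)\big].
$$

The function $S^{1/3}$ is $(1/\lambda)$-Lipschitz. Indeed, it is linear with slope $-2^{-1/3}/\lambda$ on $[0,\lambda]$, while on $[-\lambda,0]$ we have $S\ge\frac12$ and $|S'|\le\frac3{2\lambda}$.

Put $h=2/\lambda\le1$ and $r=S(v+1)^{1/3}\in[0,1]$. By Lemma 5, the expected integrand is at most

$$
\mu\big[(r+h)^3-r^3-Br^3\big]\le\mu\big[7h^3+7hr^2-Br^3\big]\le\mu\Big[7h^3+\min\Big\{7h,\frac{51h^3}{B^2}\Big\}\Big].
$$

The last step maximizes over $r$. Since $dB=\mu\,dz$ and $B\le\ln2$, the integral is at most

$$
7h^3\ln2+2\sqrt{7\cdot51}\,h^2\le43h^2.
$$

The two sides together contribute at most $86h^2=344/\lambda^2$. ∎

### A.4 Proof of Lemma 3

Let $\alpha=1-K_d/\lambda$. For $f\in\mathcal F$, the set $\{w\in\mathcal W:\alpha f(w)\le m(V,f)\}$ is compact and convex. By Helly's theorem, these sets have a common point if every $d+1$ of them do.

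Fix $f^{(0)},\dots,f^{(d)}\in\mathcal F$ with vectors $x_0,\dots,x_d$. Put

$$
\omega(s)=\min_i\rho(s-x_i),\qquad Z=\int\omega .
$$

We first show that $Z\ge\alpha$. Since $\rho$ is uniform, $Z\ge\Pr(\|\xi-x_i\|\le\lambda\text{ for all }i)$.

Write $\xi=R\vartheta$, where $\vartheta$ is uniform on the unit sphere and independent of $R$. Let $M=\max_i|\vartheta^\top x_i|$, so that $\|\xi-x_i\|^2\le R^2+2\lambda M+1$. For $y\ge0$ and $d\ge2$,

$$
\Pr\big(R^2>\lambda^2(1-y)\big)=1-(1-y)_+^{d/2}\le dy/2.
$$

Conditioning on $\vartheta$ gives $1-Z\le d\,\mathbb E[M]/\lambda+d/(2\lambda^2)$.

The even moments of $\vartheta^\top x_i$ are at most those of $\mathcal N(0,1/d)$. Hence $\mathbb Ee^{t\vartheta^\top x_i}\le e^{t^2/(2d)}$, and $\mathbb E[M]\le\sqrt{2\ln(2d+2)/d}$. Using $\lambda>K_d$,

$$
1-Z\le\frac{K_d}{\lambda}\Big(\frac1{\sqrt2}+\frac1{8\ln(2d+2)}\Big)\le\frac{K_d}\lambda .
$$

Now let $w=Z^{-1}\int U(s)\omega(s)\,ds\in\mathcal W$. By Lemma 4, nonnegativity and Jensen's inequality, for every $i$,

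$$
m(V,f^{(i)})\ge\int f^{(i)}(U(s))\rho(s-x_i)\,ds\ge\int f^{(i)}(U(s))\omega(s)\,ds\ge Zf^{(i)}(w)\ge\alpha f^{(i)}(w).\qquad∎
$$

### A.5 Proofs of Theorems 1 and 2

If $T<D$, playing $0$ proves both theorems. Assume $T\ge D$, and put $\bar P=D+P_T\le2DT$.

Run base-learners $k=0,\dots,\lceil\log_2(2T)\rceil$ with $w_0=0$ and $\lambda_k=2^{-k}\lambda_0$. Each has $A\le\bar P$. Let $w_t^{(k)}$ be their predictions and $L_k$ their total losses.

The meta-learner keeps exponential weights $p_t^{(k)}$ with rate $\eta$ and prior $p_1^{(k)}\ge2^{-k-1}$. Its mix loss

$$
\hat m_t(x)=-\frac1\eta\ln\sum_kp_t^{(k)}e^{-\eta f_x(w_t^{(k)})}
$$

telescopes, so for every $k$,

$$
\sum_t\hat m_t(x_t)\le L_k+\frac{(k+1)\ln2}{\eta}. \tag{4}
$$

**Proof of Theorem 1.** Take $\lambda_0=(T/D)^{1/3}$ and $\eta=1/(4D\lambda_0)\le1/(4D)$. The meta-learner plays a minimizer of $\max_x\{f_x(w)-\hat m_t(x)\}$ over $\mathcal W$. We claim that this value is at most $16\eta^2D^2$.

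By the minimax theorem, it suffices to consider a fixed law of $x$ and its minimizer $w^*$. Let $X_k=f_x(w_t^{(k)})-f_x(w^*)$, so that $|X_k|\le2D$. Using $\ln y\le y-1$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$
\mathbb E[f_x(w^*)-\hat m_t(x)]\le\sum_kp_t^{(k)}\big(-\mathbb EX_k+2\eta D\,\mathbb E|X_k|\big).
$$

Apply Lemma 5 at $z=w_t^{(k)}$. Each bracket is at most

$$
-\Delta+2\eta D(\Delta+2B)\le-B^2/4+4\eta DB\le16\eta^2D^2,
$$

which proves the claim.

By (4), the meta-learner's regret to base-learner $k$ is at most $(3k+4)T^{1/3}D^{2/3}$. Choose $k$ with $8^k\le\bar P/D<8^{k+1}$. This regret is then at most $4T^{1/3}\bar P^{2/3}$. Also, $\lambda_k$ is within a factor two of $(T/\bar P)^{1/3}$, so (1) completes the proof. ∎

**Proof of Theorem 2.** Take $\lambda_0=\sqrt{K_dT/D}$ and $\eta=1/(2\sqrt{DT})$. Play $w_t=\sum_kp_t^{(k)}w_t^{(k)}$.

The losses lie in $[0,2D]$, and $1-e^{-y}\ge y-y^2/2$ for $y\ge0$. Together with $-\ln y\ge1-y$ and convexity, this gives

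$$
\hat m_t(x_t)\ge(1-\eta D)f_t(w_t).
$$

Since $\eta D\le\frac12$ and $L_k\le2T$, inequality (4) bounds the regret to base-learner $k$ by $(3k+5)\sqrt{DT}$. Choose $k$ with $4^k\le\bar P/D<4^{k+1}$. This regret is then at most $5\sqrt{T\bar P}$. Also, $\lambda_k$ is within a factor two of $\sqrt{K_dT/\bar P}$, so (2) completes the proof. ∎

### A.6 Proof of Proposition 1

We use a density-ratio argument of the kind in Abernethy et al. (2019). Rule (3) plays $U(\xi_t)$ for $V=V_t$.

Let $\zeta\sim\mathcal N(0,\tau^2I)$ and $\delta=e^{-b^2/2}=1/(DT)$. By Gaussian concentration, the laws of $\zeta$ and $\xi_t$ are within total variation distance $\delta$.

Note that $b\ge1$ and $\tau\ge4b$. The set $\{s:s^\top x_t\ge-\tau b\}$ has probability at least $1-\delta$ under $\zeta$. On this set, the density of $\zeta+x_t$ relative to that of $\zeta$ is at least

$$
\exp\Big(-\frac b\tau-\frac1{2\tau^2}\Big)\ge1-\frac{2b}\tau=1-\frac{K'}\lambda=:\alpha .
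$$

Since $f_t\circ U$ takes values in $[0,2D]$, Lemma 4 gives $m_t\ge\alpha\,\mathbb Ef_t(w_t)-6D\delta$. By Lemma 1,

$$
\alpha\,\mathbb E\sum_tf_t(w_t)\le\sum_tf_t(u_t)+\lambda A+6.
$$

Taking $u_t\equiv0$ shows that the expected total loss is at most $2T+12$. Adding $(1-\alpha)$ times the expected total loss to both sides proves the claim. ∎

## B Omitted Proofs for Section 4

### B.1 Useful Lemmas

We prove the lower bounds for learners that may choose any $w_t\in\mathbb R^d$. Call the resulting minimax value $\mathcal V^-$. It is at most $\mathcal V$, and it is nondecreasing in $D$ and $P$. We use two facts.

First, suppose the $x_t$ are independent and $\mathbb E\nabla f_t(w^*)=0$ for all $t$. By convexity, $\mathbb Ef_t(w_t)\ge\mathbb Ef_t(w^*)$. Hence, for any feasible comparators chosen in hindsight,

$$
\mathcal V^-\ge\mathbb E\sum_t\big(f_t(w^*)-f_t(u_t)\big). \tag{5}
$$

Second, let $Y$ be a sum of independent centered variables bounded by $1$, with variance $\nu\ge1$. Then $\mathbb EY^4\le\nu+3\nu^2\le4\nu^2$, and Hölder's inequality gives

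$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt\nu/2. \tag{6}
$$

**Lemma 6 (Probes and anchors).** *Let $1\le k\le d-1$ and $1\le N\le T$ be integers. Let $a\ge1$, $\gamma\ge0$ and $\beta,r>0$ satisfy*

$$
(\gamma/a)^2+\beta^2\le1,\qquad a^2+r^2\le D^2,\qquad 2r(N-1)\le P .
$$

*Put $n=\lfloor T/N\rfloor$, $p=1/(1+4\gamma)$, $\nu=np/k$ and $\theta=\beta r/\sqrt k$. If $\nu\ge1$ and $\theta e^{\theta-\gamma}\sqrt\nu\le\frac14$, then*

$$
\mathcal V^-\ge N\beta r\sqrt{np}/8 .
$$

*When $\gamma=0$, one may also take $a=0$ and $k\le d$, reading $\gamma/a$ as $0$.*

*Proof.* Let $e_0,\dots,e_k$ be orthonormal, and let $w^*=ae_0$. In each of the first $Nn$ rounds, draw $x_t$ independently as follows.

- With probability $p$, it is a probe $-(\gamma/a)e_0+\varepsilon\beta e_j$. The index $j\in[k]$ and the sign $\varepsilon$ are uniform and independent.
- With probability $q=p\gamma\sigma(\gamma)/\sigma(-1)$, it is the anchor $e_0/a$. Note that $q\le4\gamma p=1-p$.
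- Otherwise, it is $0$.

In the remaining rounds, set $x_t=0$. If $\gamma=a=0$, the vector $e_0$ is not needed. By the choice of $q$,

$$
\mathbb E\nabla f_t(w^*)=\big(p\gamma\sigma(\gamma)-q\sigma(-1)\big)e_0/a=0 .
$$

Split the first $Nn$ rounds into $N$ blocks of length $n$. In a block, let $Y_j$ be the sum of the signs of the probes with index $j$. It has variance $\nu$. On that block, use the comparator

$$
w^*+\frac r{\sqrt k}\sum_j\operatorname{sign}(Y_j)\,e_j ,
$$

and keep the last comparator in the remaining rounds. These comparators lie in $\mathcal W$ and have path length at most $2r(N-1)$.

Only probes contribute to (5). For $\ell(z)=\ln(1+e^{-z})$ we have $\ell''(z)\le e^z$. Hence, for $|y|\le\theta$,

$$
\ell(-\gamma)-\ell(-\gamma+y)\ge\sigma(\gamma)y-\tfrac12e^{\theta-\gamma}\theta^2 .
$$

By (6) and $\sigma(\gamma)\ge\frac12$, the expected contribution of each block is at least

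$$
k\Big(\tfrac14\theta\sqrt\nu-\tfrac12e^{\theta-\gamma}\theta^2\nu\Big)\ge\tfrac18k\theta\sqrt\nu=\tfrac18\beta r\sqrt{np}.\qquad∎
$$

**Lemma 7.** *For $d=1$ and $D\ge1$, we have $\mathcal V^-\ge c\min\{T,T^{1/3}P^{2/3}\}$.*

*Proof.* Apply Lemma 6 with $\gamma=a=0$, $k=\beta=1$, $r=1/(8\sqrt n)$ and

$$
N=\max\big\{1,\lfloor\min\{T,(TP^2)^{1/3}\}\rfloor\big\}.
$$

If $N>1$, then $n\ge T/(2N)$ gives $2r(N-1)\le\sqrt{N^3/T}\le P$. Also $\theta e^\theta\sqrt\nu\le e^{1/8}/8\le\frac14$. Thus $\mathcal V^-\ge N/64$. ∎

**Lemma 8.** *Let $d=1$. If $1\le M\le T/16$ and $\ln M+\frac14\sqrt{M^3/T}\le D$, then $\mathcal V^-\ge M/128$, even when $P=0$.*

*Proof.* Put $r=\frac18\sqrt{M^3/T}$ and $w^*=\ln M+r$. Then $0\le w^*\le M$ and $w^*\pm r\in[\ln M,D]$.

Independently in each round, let $x_t=1/M$ with probability $\frac12$. Let $x_t=-1$ with probability

$$
p=\frac{\sigma(-w^*/M)}{2M\sigma(w^*)}\le\frac1{2M},
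$$

and let $x_t=0$ otherwise. Then $f_t'(w^*)$ has mean zero and variance at least $p\,\sigma(w^*)^2\ge1/(16M)$. By (6), the sum $Y=\sum_tf_t'(w^*)$ satisfies $\mathbb E|Y|\ge\frac18\sqrt{T/M}$.

On $[\ln M,D]$ we have $f_{-1}''\le1/M$ and $f_{1/M}''\le1/(4M^2)$. The expected maximal curvature in a round is therefore at most $1/M^2$. For the fixed comparator $w^*-r\operatorname{sign}(Y)$, Taylor's theorem and (5) give

$$
\mathcal V^-\ge\frac r8\sqrt{\frac TM}-\frac{r^2T}{2M^2}=\frac M{128}.\qquad∎
$$

**Lemma 9.** *Let $\rho=\phi^2$, where $\phi(s)\propto\prod_i\cos\big(\pi\sqrt d\,s_i/(2\lambda)\big)$ on the cube $[-\lambda/\sqrt d,\lambda/\sqrt d]^d$ and $\phi=0$ outside it. Then $w=\mathbb E[U(\xi)]$ satisfies*

$$
f_x(w)\le m(V,f_x)+23\,de^D/\lambda^2\qquad\text{for all }\|x\|\le1.
$$

*Proof.* Put $Y(s)=x^\top(U(s)-w)$, $\phi_x=\phi(\cdot-x)$ and $\chi=\phi_x-\phi$. Then $|Y|\le2D$ and $\int Y\phi^2=0$.

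On $[-D,D]$, the scalar logistic loss has slope at most $1$ in absolute value and curvature at least $e^{-D}/4$. By Lemma 4,

$$
f_x(w)-m(V,f_x)\le\Big|\int Y\phi_x^2\Big|-\frac{e^{-D}}8\|Y\phi_x\|_{L^2}^2 .
$$

Since $\phi_x^2-\phi^2=2\phi_x\chi-\chi^2$, the first term is at most $2\|Y\phi_x\|_{L^2}\|\chi\|_{L^2}+2D\|\chi\|_{L^2}^2$. Completing the square bounds the gap by

$$
(8e^D+2D)\|\chi\|_{L^2}^2\le9e^D\|\chi\|_{L^2}^2 .
$$

Finally, $\|\chi\|_{L^2}^2\le\|x^\top\nabla\phi\|_{L^2}^2\le\pi^2d/(4\lambda^2)$, because the partial derivatives of $\phi$ are orthogonal in $L^2$. ∎

### B.2 Proof of Theorem 3

**Case $d=1$.** Combine Lemma 7 with Lemma 8 for $M=\min\{T/16,T^{1/3}D^{2/3}\}$. Lemma 8 applies because $\ln M\le D/8$ and $\frac14\sqrt{M^3/T}\le D/4$.

**Case $d\ge2$.** Put $\bar P=D+P$, and first assume $\bar P\le T/3$. Apply Lemma 6 with

$$
k=\Big\lfloor\min\Big\{d-1,\ \Big(\frac D{8\ln T}\Big)^2,\ \Big(\frac T{3\bar P}\Big)^2\Big\}\Big\rfloor\ge1,
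$$

$$
a=\frac D2,\qquad\beta=\frac12,\qquad r=\frac D4,\qquad\gamma=\frac D{4\sqrt k},\qquad N=1+\Big\lfloor\frac PD\Big\rfloor .
$$

The three feasibility conditions hold. We also have $\bar P/2\le ND\le\bar P$, $\theta=\gamma/2$ and $\gamma\ge2\ln T$.

Since $p\ge1/(5\gamma)$ and $n\ge T/(2N)$,

$$
np\ge\frac{2T\sqrt k}{5ND},\qquad\text{so}\qquad\nu\ge\frac{2T}{5\bar P\sqrt k}\ge1 .
$$

Since $\nu\le T/(4\gamma)$ and $\gamma\le e^{\gamma/2}$,

$$
\theta e^{\theta-\gamma}\sqrt\nu\le\tfrac14\sqrt{\gamma e^{-\gamma}T}\le\tfrac14 .
$$

Lemma 6 therefore gives $\mathcal V^-\ge\frac1{64}\big(T\bar P\sqrt k/5\big)^{1/2}$. Substituting the value of $k$ yields the claimed bound.

If $\bar P>T/3$, decrease $P$ and then, if necessary, $D$ until $\bar P=T/3$. For $T\ge T_0$ this preserves $D\ge8\ln T$. The previous bound then gives $\mathcal V^-\ge cT$. ∎

### B.3 Proof of Theorem 4

Put $H=1$ if $d=1$, and $H=de^D$ if $d\ge2$.

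**Upper bound.** Playing $0$ attains the first branch of $\mathcal R$.

For the second branch, use Theorem 1 when $d=1$ and Theorem 2 when $2\le d\le D^2$. In the latter case the branch matters only if $d\le T^2$, so $(\ln d)^{1/4}=\mathcal O(\ln T)$. When $d>D^2$, use online gradient descent. With step size $\eta$ it has dynamic regret $\mathcal O(D(D+P)/\eta+\eta T)$ (Zinkevich, 2003), and tuning $\eta$ gives $\mathcal O(\sqrt{DT(D+P)})$.

The third branch matters only if $e^D\le T$. Take a $(1/T)$-net of $\mathcal W$ with at most $(3DT)^d$ points. Start one copy of Algorithm 1, with $\alpha=1$, at each point. Use the noise of Lemma 2 if $d=1$ and that of Lemma 9 otherwise.

Some copy has $A\le P+1/T$. By (1), or by Lemmas 1 and 9, its regret is at most $\lambda(P+1/T)+CHT/\lambda^2$. Tuning $\lambda$ makes this $\mathcal O(H+(HTP^2)^{1/3})$. By exp-concavity, averaging the copies with exponential weights at rate $e^{-D}$ adds at most $de^D\ln(3DT)=\mathcal O(de^D\ln T)$.

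**Lower bound.** For $D\ge8\ln T$, Theorem 3 gives $\mathcal V\ge c\mathcal R/\sqrt{\ln T}$. It remains to show $\mathcal V^-\ge c\mathcal R/D^2$ for $D<8\ln T$.

If $d=1$, this follows from Lemma 7 together with Lemma 8 for $M=\min\{T^{1/3},e^{D-1}\}$.

Let $d\ge2$. Set $\gamma=(D-2)_+$ and $\beta=D^{-1/2}$. Set $a=D-1$ if $\gamma>0$, and $a=0$ otherwise. Then $p\ge1/(4D)$. For any integer $1\le N\le T/(8D)$, we have $np\ge T/(8DN)\ge1$. Take $k=\min\{d-1,\lfloor np\rfloor\}$.

Let $r_1=1$, and let $r_N=\min\{1,P/(2N)\}$ for $N\ge2$. Choose the largest $r\le r_N$ with $\beta r\sqrt{np}\le ke^{\gamma-1}/4$. Since $\theta\le1$, all conditions of Lemma 6 hold, and

$$
\mathcal V^-\ge\frac N8\min\Big\{\beta r_N\sqrt{np},\ \frac{ke^{\gamma-1}}4\Big\}\ge\frac cD\min\big\{r_N\sqrt{TN},\ NH\big\}. \tag{7}
$$

For the last step, if $k=d-1$ then $ke^{\gamma-1}\ge cH$. If $k=\lfloor np\rfloor$, the second entry of the first minimum is at least a constant times the first entry.

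Suppose $P\le T/(8D)$. Put

$$
N^*=\max\{P,(TP^2/H^2)^{1/3}\},\qquad X=\min\{\sqrt{TP},(HTP^2)^{1/3}\}.
$$

Since $H^2\ge8D$, we have $N^*\le T/(8D)$. For $P>0$,

$$
X=P\sqrt{T/N^*}\le\min\{\sqrt{TN^*},\ N^*H\}.
$$

Apply (7) with $N=1$. If $N^*<1$, that bound already dominates $cX/D$. Otherwise apply (7) also with $N=\lfloor N^*\rfloor$. In both cases,

$$
\mathcal V^-\ge\frac cD\Big(\min\{\sqrt T,H\}+X\Big). \tag{8}
$$

We compare the bracket in (8) with $\mathcal R$.

- If $H\ge\sqrt T$, it is at least $\sqrt T(1+\min\{P^{1/2},P^{2/3}\})\ge c\sqrt{T(1+P)}$.
- If $H<\sqrt T$ and $P\le T/H^2$, it equals $H+(HTP^2)^{1/3}$.
- If $H<\sqrt T$ and $P>T/H^2$, then $P>1$, and it is at least $\sqrt{TP}\ge\sqrt{T(1+P)/2}$.

The second branch of $\mathcal R$ is at most $D\sqrt{T(1+P)}$. Hence $\mathcal V^-\ge c\mathcal R/D^2$ in all three cases.

Finally, if $P>T/(8D)$, apply (8) with $P$ replaced by $T/(8D)$. Then $X\ge T/(8D)$, so $\mathcal V^-\ge cT/D^2\ge c\mathcal R/D^2$. ∎
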